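# Traffic control on networks with heterogeneous rates: the maximal gain and the hardness of predicting it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the congestion model of De Martino, Dall'Asta, Bianconi and Marsili, in which a node holding at least $n^*$ particles rejects arrivals with probability $\bar\eta$. Creation, service and absorption parameters may depend on the node. We prove that on $N$ nodes rejection multiplies the critical load by at most $(1-\bar\eta)^{-(N-1)}$. For every fixed rational $\bar\eta\in(0,1)$ and finite $n^*\ge1$, the exponential rate of this bound is optimal. We construct two networks that differ by one exchange of links and on which the iterative mean-field equations give identical results. On one of them control gains almost the maximal exponent, while on the other it lowers the critical load by any prescribed constant factor. Deciding between these two outcomes is PSPACE-hard in general. The examples use widely separated service rates, written with $O(N^3)$ bits, and do not cover the model with homogeneous parameters.

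## 1. Introduction

A traffic-aware protocol diverts packets from busy nodes, and a basic question is whether this enlarges the range of loads that a network can carry. Following simulations by Echenique et al. [3], De Martino et al. [1, 2] introduced a model of random walkers with queues and rejection in which the question can be treated analytically. Their mean-field analysis finds a benefit on heterogeneous networks. For a single graph with arbitrary node parameters, they derive local iterative equations from a factorized approximation [1, Section 3.1], and propose them as a polynomial-time tool for predicting congestion. It is natural to ask how large the benefit can be, and how reliable such a tool can be made.

Without rejection the model is a Jackson network [4], and its threshold follows from a linear system. Barankai et al. [5] studied how this threshold depends on the graph. For shortest-path and other routings, Sreenivasan et al. [6] bounded the capacity by vertex separators. For parallel queues with monotonically coupled service rates, Borst et al. [7] characterized stability through the stationary laws of saturated subsystems, which in general have no closed form.

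The closest negative results known to us concern richer dynamics. Stability is undecidable for general constrained random walks [8] and for deterministic multiclass priority networks [9]. Optimal control of multiclass networks is EXP-complete [10]. The present model has one class of particles, no priorities and no controller, and it is monotone: adding particles never shortens a queue.

We show that even here, and for arbitrarily weak rejection, it is PSPACE-hard to tell a harmful protocol from one whose benefit is close to the largest possible. We determine that largest benefit to leading exponential order. For local equations we prove the same obstruction without any complexity assumption.

Several classical ideas enter the proofs. We use averaging over fast queues on a compactified state space, as in Hunt and Kurtz [11], and signal restoration in the spirit of Moore and Shannon [12]. We also use the double-rail encoding of negation [13], random choices in the role of quantifiers [14], and Angluin's symmetry argument against local algorithms [15].

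Section 2 defines the model and states the results. Section 3 proves the general bounds and analyzes networks with separated time scales. Section 4 applies this analysis to the two constructions, and Section 5 discusses their limits. Two technical proofs are given in the appendices.

## 2. The model

### 2.1. Definition of the model

A *network* is a connected simple graph on $N\ge2$ nodes with degrees $k_i$. It carries service rates $r_i>0$, absorption probabilities $\mu_i\in[0,1]$, not all zero, and weights $w_i\ge0$ with sum one. Let $n_i$ be the length of queue $i$, and set

$$\epsilon=1-\bar\eta,\qquad b_i=\mathbf 1\{n_i>0\},\qquad \sigma_i=\mathbf 1\{n_i\ge n^*\},\qquad a_i=1-\bar\eta\sigma_i .$$

Particles are created at $i$ at rate $pw_i$. A particle leaves $i$ towards a neighbor $j$ at rate $r_ib_ia_j/k_i$. It is then absorbed with probability $\mu_j$, and otherwise joins queue $j$. Starting from the empty network, the order parameter and the critical load are

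$$\rho(p)=\limsup_{t\to\infty}\frac{\sum_i\langle n_i(t)\rangle}{pt},\qquad p_c=\sup\{p:\rho(p)=0\}.$$

The usual coupling of misanthrope processes [16], with common clocks and coins, preserves the order $n\le n'$. Indeed, a move $i\to j$ can occur in $n$ alone only if $n_j<n_j'$, and in $n'$ alone only if $n_i=0<n_i'$. Queues therefore increase with $p$, so $\rho=0$ below $p_c$ and $\rho>0$ above it.

For $\bar\eta=0$ the loads $y_i$ solve

$$r_iy_i=pw_i+(1-\mu_i)\sum_{j\sim i}\frac{r_jy_j}{k_j}.\tag{1}$$

By Jackson's theorem [4], a stationary law exists when all $y_i<1$. We write $p_0$ for the value of $p$ at which $\max_iy_i=1$. This is the critical load without control, and $p_c/p_0$ is the *gain* of the protocol.

### 2.2. Results

**Theorem 1.** *For every network, every $n^*\ge1$ and every $\bar\eta\in[0,1)$,*

$$\frac{\epsilon^N}{N}\le\frac{p_c}{p_0}\le\epsilon^{-(N-1)}.$$

For the next two theorems, fix a rational $\bar\eta\in(0,1)$, an integer $n^*\ge1$ and a number $\gamma\in(0,1)$. We compare two outcomes, a harmful one and a beneficial one:

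$$\text{(H)}\quad p_c\le\gamma\,p_0,\qquad\qquad \text{(B)}\quad p_c\ge\epsilon^{-(1-\gamma)N}p_0 .$$

A *local scheme* keeps variables on nodes or directed links and initializes them from the local parameters. It updates them in parallel, using the local parameters and the unordered collection of neighboring variables. The equations of [1, Section 3.1], iterated in parallel from the empty or the congested state, are a local scheme. So are their finite-$n^*$ and cavity versions, with or without continuation in $p$.

**Theorem 2.** *For every sufficiently large $N$ there are networks $G$ and $G'$ on the same $N$ nodes, with the same node-dependent parameters and the same $p_0$, that differ by exchanging the endpoints of two links. Every local scheme gives the same values on both. The network $G$ satisfies (H), and $G'$ satisfies (B).*

Thus the exponential rate of the upper bound in Theorem 1 is optimal. Moreover, any threshold inferred from a local scheme is wrong by a factor of at least $\epsilon^{-(1-\gamma)N/2}$ on one of the two networks.

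**Theorem 3.** *It is PSPACE-hard to distinguish networks satisfying (H) from networks satisfying (B). This holds for networks with a single source and node-dependent rational parameters of $O(N^3)$ bits.*

The better of the two capacities, $\max(p_0,p_c)$, always lies between $p_0$ and $\epsilon^{-N}p_0$. Unless P = PSPACE, no polynomial-time algorithm can always enclose it in a window whose logarithmic width is a fixed fraction, less than one, of the width of this interval.

## 3. Analytical approach to the stationary state

### 3.1. Bounds on single graphs

We extend the dynamics to the compact countable space $(\mathbb N\cup\{\infty\})^N$, with $\infty\pm1=\infty$. Let $\mathcal L$ be the generator and let $R_i^+,R_i^-$ be the total arrival and departure rates of queue $i$. Put $\Delta_i=R_i^+-R_i^-$. A *limit state* $\pi$ is a weak limit point of the time-averaged laws of the process.

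The rates are bounded and continuous, so $\pi(\mathcal Lf)=0$ for continuous $f$. Every bounded function on this space is a bounded pointwise limit of continuous ones, so the identity holds for all bounded $f$. We call any probability measure with this property *invariant*. Conditioning on $n_i=\infty$ preserves invariance, since no transition enters or leaves that event.

Taking $f=\mathbf 1\{n_i>k\}$ gives

$$\pi(R_i^+\mathbf 1\{n_i=k\})=\pi(R_i^-\mathbf 1\{n_i=k+1\}).\tag{2}$$

Summing over finite $k$ shows that, along the sequence of times defining a limit state,

$$0\le\lim\frac{\langle n_i(t)\rangle}{t}=\pi(\Delta_i)=\pi(\Delta_i\mathbf 1\{n_i=\infty\}).\tag{3}$$

Hence $\rho=0$ exactly when $\pi(\Delta_i)=0$ for all nodes and all limit states.

**Proof of Theorem 1.** Call link rates $c_{ij}\in[\epsilon r_i/k_i,\,r_i/k_i]$ *admissible*, and consider the equations

$$y_i^c\sum_{j\sim i}c_{ij}=pw_i+(1-\mu_i)\sum_{j\sim i}y_j^cc_{ji}.\tag{4}$$

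They say that $(1,y^c)$ is stationary for a chain with one extra state $0$. Its rates are $pw_i$ for $0\to i$, $c_{ij}(1-\mu_j)$ for $i\to j$, and $\sum_jc_{ij}\mu_j$ for $i\to0$. State $0$ is accessible from every state.

The Markov chain tree theorem [17] gives $y_i^c=Z_i/Z_0$. Here $Z_i$ is the sum, over spanning trees directed towards $i$, of the product of their rates. Each term of $Z_0$ has $N$ factors depending on $c$, and each term of $Z_i$ with $i\neq0$ has $N-1$. Comparison with (1) yields

$$\epsilon^{N-1}y_i\le y_i^c\le\epsilon^{-N}y_i.\tag{5}$$

Suppose that $\rho(p)=0$ and let $\pi$ be a limit state. The numbers $\pi(b_i)\le1$ solve (4) with $c_{ij}=(r_i/k_i)\,\pi(a_j\mid b_i=1)$, where any admissible row may be used if $\pi(b_i)=0$. By (5), $\epsilon^{N-1}p/p_0\le1$. This is the upper bound.

For the lower bound we use the standard policy-improvement argument. Let $Q_c$ be the generator of one walker that moves with rates $c$ until it is absorbed. Its mean lifetimes are $V^c=(-Q_c)^{-1}\mathbf 1$. Choose an admissible $c$ maximizing $\sum_iV_i^c$, and write $V=V^c$.

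Then $Q_{c'}V\le-\mathbf 1$ for every admissible $c'$. If this failed in one row, replacing that row of $c$ would give rates $c''$ for which

$$V^{c''}-V=(-Q_{c''})^{-1}(\mathbf 1+Q_{c''}V)$$

is nonnegative and nonzero, contradicting maximality.

In every nonempty configuration, the drift of $\sum_iV_in_i$ is therefore at most

$$p\sum_iw_iV_i-1=\sum_iy_i^c-1\le N\epsilon^{-N}p/p_0-1 .$$

For $p<\epsilon^Np_0/N$ this is a negative constant. By Foster's criterion the empty state is positive recurrent, and (3) gives $\rho=0$. ∎

### 3.2. Networks with separated time scales

A *sink* is a node with $w_i=0$ and $\mu_i=r_i=1$. It stays empty and never rejects. A *cascade* consists of sinks and of active nodes arranged on levels $1,\dots,L$. Each level holds one node or two nonadjacent nodes, and a node on level $\ell$ has $r_i=\theta^\ell$, where $\theta$ is small.

Level 1 holds only the source, with $w_1=\mu_1=1$. Every other active node $i$, on level $\ell$, has a unique active neighbor $i^-$ of smallest level $\ell^-$, and $\ell^-<\ell$. We call $i^-$ its parent and set

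$$1-\mu_i=g_i\,k_{i^-}\,\theta^{\ell-\ell^-}$$

for a prescribed *coupling* $g_i>0$. Let $\Gamma\ge1$ bound $p/\theta$ and all the products $g_ik_{i^-}$, and take $\theta\le1/(2\Gamma)$. Define

$$U_1=p/\theta,\qquad U_i=g_ia_ib_{i^-}\quad(i\ne1),\qquad D_i=\frac{b_i}{k_i}\sum_{j\sim i}a_j .$$

The contributions of the neighbors other than the parent are bounded by a geometric series. For a node on level $\ell$ this gives

$$R_i^-=\theta^\ell D_i,\qquad 0\le\theta^{-\ell}R_i^+-U_i\le4\Gamma\theta.\tag{6}$$

We now average the levels one at a time, starting from the fastest. Let $E_0$ be the identity. Given $E_{\ell-1}$, put $\bar U_i=E_{\ell-1}U_i$ and $\bar D_i=E_{\ell-1}D_i$ for the nodes on level $\ell$. With the slower queues frozen, these are the up and down rates of a Markov chain on that level. Always $\bar U_i\le\Gamma$ and $\epsilon b_i\le\bar D_i\le b_i$.

Call the level *stable* if each of its nodes satisfies, for all values of the other queues,

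$$\bar U_i\le\bar D_i-1/\Gamma\quad\text{whenever } n_i\ge n^*.\tag{7}$$

The level chain then has a unique stationary law (Appendix A). We define $E_\ell F$ as the mean of $E_{\ell-1}F$ under this law. These laws depend on the slower queues only through their indicators $\sigma_j$, and for fixed $U_1$ they do not depend on $\theta$.

**Proposition 4.** *There is $C_1=C_1(\bar\eta,n^*,\Gamma)$ with the following property. Suppose that $\theta\le2^{-C_1L^2}$ and that levels $1,\dots,L-1$ are stable.*

*i. If level $L$ is stable, then $\rho=0$.*

*ii. If a node on level $L$ has $\bar U_i\ge\bar D_i+1$ in every configuration, then $\rho>0$.*

The proof is in Appendix A.

### 3.3. Signals along a line

Consider a single queue with birth rate $s(1-\bar\eta\sigma)$ and death rate 1, where $0\le s<1/\epsilon$. Let $q(s)$ be the stationary probability that it is empty, and $\chi(s)$ the probability that it holds at least $n^*$ particles. Detailed balance gives

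$$\frac1{\chi(s)}=s^{-n^*}+\bar\eta\sum_{k=0}^{n^*-1}s^{-k},\qquad 1-q(s)=s\,[1-\bar\eta\chi(s)].\tag{8}$$

Both $\chi$ and $1-q$ are strictly increasing and Lipschitz, and $\chi(s)\le s$.

Fix a rational $\lambda$ with $\epsilon^{-(1-\gamma/2)}<\lambda<1/\epsilon$, and fix $\bar x\in(1,2)$ with $\epsilon\lambda\bar x<1$. Put

$$\alpha=\frac{\lambda}{1-q(\lambda)}>\lambda,\qquad A(x)=\frac{1-q(\lambda x)}{1-q(\lambda)}=\alpha x\,[1-\bar\eta\chi(\lambda x)],\qquad \kappa=\frac3{2+\epsilon}>1.$$

The map $A$ is increasing, $A(x)/x$ is strictly decreasing, and $A(1)=1$. Its iterates therefore converge to 1 from every point of $(0,1]$. Using $A^j(x)\le\alpha^jx$ and $1-\bar\eta\chi\ge\epsilon^{\chi}$, we also obtain

$$A^t(x)\ge c_0\,\alpha^tx\quad\text{if }\alpha^tx\le1,\qquad\text{where } c_0=\epsilon^{\lambda/(\alpha-1)}.\tag{9}$$

Our cascades consist of a path starting at the source, called the *line*, together with side nodes and $K$ sinks. The interior nodes of the line are *limiters*, *wires* and *readers*. The source, the limiters and the wires are linked to all $K$ sinks. Wires and readers will carry a small load, of order $\delta$.

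We assign the scale $\beta=\delta$ to the source and the wires, and $\beta=1-q(\lambda)$ to the limiters. The network is built by a sequence of the following instructions. Each node appended to the line takes the next free level, and $\beta$ refers to the current end of the line.

- **limit:** append a limiter with coupling $\lambda/\beta$.
- **open($X$):** append a wire with coupling $\delta/\beta$. Link it to a new side node $X$ with coupling $\lambda/\delta$, whose level is left pending.
- **read($X$):** for an open $X$, append a wire, a reader and a wire, with couplings $\delta/\beta$, $1$ and $1/\kappa$. Link the reader to $X$.
- **close($X$):** place $X$ on the next free level. Side nodes are closed in the reverse order of their opening.

A limiter compresses the flow, because it rejects more when it receives more. A reader passes more flow down the line when its side node rejects. We also allow the line to fork once, at a limiter, into two branches occupying the same levels.

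The *signal* after an instruction is $x=E_\ell b_i/\beta$, where $i$ is the end of the line or branch and $\ell$ is the last level filled. It is a function of the slower queues of the finished network. For each value $\sigma$ of the indicators of the open side nodes, let $x^-(\sigma)$ and $x^+(\sigma)$ be its infimum and supremum. We write the load as $p=\theta\delta z$, with $0<z\le1$.

**Lemma 5.** *For every small $\xi>0$ there are $K$, a rational $\delta$, and $\Gamma$, independent of the sequence of instructions, such that the following holds. The signal at the source lies in $[e^{-\xi}z,e^\xi z]$. As long as all entering signals are at most $\bar x$, the levels created are stable, and the leaving signal $x'$ satisfies*

$$\begin{aligned}
\text{limit:}&\quad A(x^-)\le x'\le A(e^\xi x^+),\\
\text{open}(X):&\quad e^{-\xi}x^-\le x'\le e^{\xi}x^+,\\
\text{read}(X):&\quad e^{-\xi}\kappa^{\sigma_X-1}x^-\le x'\le e^{\xi}\kappa^{\sigma_X-1}x^+ .
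\end{aligned}$$

*The instruction close($X$) averages the signal over the new level. In this average, $\sigma_X=1$ has probability between $\chi(\lambda x_X^-)$ and $\chi(e^\xi\lambda x_X^+)$, where $x_X$ is the signal that left open($X$).*

The proof is in Appendix B. The next lemma provides a threshold gate, which keeps the errors $\xi$ from accumulating.

**Lemma 6.** *Let $0<u<v\le1$ and $0<\zeta<\bar x-1$. There is a finite sequence of instructions $S(u,v)$, closing every side node that it opens, with the following properties for all small $\xi$. If the entering signal is everywhere at most $1+\zeta$, then all intermediate signals are at most $\bar x$ and the leaving signal $x'$ is at most 1. Moreover, for each $\sigma$,*

$$x^+(\sigma)\le u\ \Rightarrow\ x'\le\zeta,\qquad\qquad x^-(\sigma)\ge v\ \Rightarrow\ x'\ge1-\zeta .$$

**Proof.** A *block* opens a new side node, reads it $m$ times and closes it. By Lemma 5, its output lies between $B_m(e^{-(m+2)\xi}x^-)$ and $B_m(e^{(m+2)\xi}x^+)$, where

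$$B_m(x)=x\left[\chi(\lambda x)+(1-\chi(\lambda x))\kappa^{-m}\right]\le x .$$

The gate consists of $J$ blocks followed by $t$ limiters. We first take $\xi=0$ and $m=\infty$, so that $B_\infty(x)=x\chi(\lambda x)$.

Let $u_J$ and $v_J$ be the $J$-th iterates of $u$ and $v$ under $B_\infty$. The function $\chi(s)/\chi(su/v)$ is continuous and greater than 1 on $(0,\lambda]$, and it tends to $(v/u)^{n^*}$ at zero. Its infimum is thus greater than 1, and so $v_J/u_J\to\infty$. Also $B_\infty^J(1+\zeta)\to0$.

Choose $t_2\ge1$ with $A^{t_2}(c_0/\alpha)>1-\zeta$. Next choose $J\ge1$ with $\alpha^{t_2}u_J/v_J<\zeta$ and $B_\infty^J(1+\zeta)<1$. Let $t_1$ be the largest integer with $\alpha^{t_1}v_J\le1$, and put $t=t_1+t_2$. By (9),

$$A^t(v_J)>1-\zeta,\qquad A^t(u_J)\le\alpha^tu_J<\zeta,\qquad A^t(B_\infty^J(1+\zeta))<1 .$$

No intermediate value exceeds $1+\zeta<\bar x$. All the maps are increasing and continuous, so these strict inequalities persist for large finite $m$, and then for small $\xi$. For later use, we take $m$ so large that also

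$$\alpha^t\kappa^{-mJ}\le1.\tag{10}$$

This completes the construction. ∎

## 4. Applications to the prediction of congestion

Call a signal *on* if it lies in $[1-\zeta,1]$, and *off* if it is at most $\zeta$. Put $\omega=\chi(\lambda)\in(0,1)$.

The constants are chosen in the following order. First we take $\zeta\le\epsilon/8$ small enough for the strict inequalities below, where the constants in $O(\zeta)$ depend only on $\bar\eta$, $n^*$ and $\lambda$. Next we fix the finitely many types of gate that we use. Then we take $\xi$ small enough for all of them, with $e^{3\xi}\le1+\zeta$ and $A(e^\xi(1+\zeta))\le1+\zeta$. This fixes $K$, $\delta$ and $\Gamma$. Finally, $\theta=2^{-C_1L^2}$ with $C_1$ a large integer.

### 4.1. The common construction

Both constructions have three parts: a regulator, a middle part, and a terminal node at the end of each branch. We consider inputs $z\in[z_0,1]$, where

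$$z_0=\gamma\epsilon\,\alpha^{-M}/8 .$$

The regulator begins with $M$ limiters. By Lemma 5 and (9), the signal after them lies between $v_0=c_0\gamma\epsilon/16$ and $1+\zeta$. They are followed by the gate $S_0=S(v_0/2,v_0)$. Hence the signal leaving the regulator is on for every $z\in[z_0,1]$.

The middle part will use only gates and the instructions open, read and close. Its size does not depend on $M$, and we take $M$ so large that $M\ge(1-\gamma/2)N$.

The terminal node has coupling $4/(\epsilon\beta)$, and we enlarge $\Gamma$ to accommodate it. Its averaged arrival rate is $\bar U_i=4a_ix/\epsilon$. If its input is on, then $\bar U_i\ge2\ge\bar D_i+1$. If its input is off, then $\bar U_i\le\epsilon/2\le\bar D_i-\epsilon/2$ whenever $n_i\ge n^*$. Proposition 4 gives

$$\text{on at }z=z_0\ \Rightarrow\ p_c\le\theta\delta z_0,\qquad\qquad \text{off at }z=1\ \Rightarrow\ p_c\ge\theta\delta .\tag{11}$$

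It remains to locate $p_0$. Let $P_i$ be $\delta z$ times the product of the couplings along the chain of parents from the source to $i$. As in (6), equation (1) gives $y_1=\delta z$ and

$$0\le y_i-g_iy_{i^-}\le4\Gamma\theta\max_jy_j .$$

Since $4L\Gamma^L\theta\le1/2$ for large $C_1$, it follows that $\max P_i\le\max y_i\le2\max P_i$.

Follow the ratio $P_i/\beta$ at the end of the line. It is multiplied by $\alpha$ under limit and by $1/\kappa$ under read, and it is unchanged by open and close. It equals $\alpha^Mz$ after the first $M$ limiters, and by (10) it never exceeds this value later. Thus every $P_i$ is at most $(4/\epsilon)\alpha^Mz$, while the $M$-th limiter has $P_i\ge\lambda^Mz$. Therefore

$$\theta\delta\,\epsilon\,\alpha^{-M}/8\ \le\ p_0\ \le\ \theta\delta\,\lambda^{-M}.\tag{12}$$

Our choices of $\lambda$ and $M$ give $\lambda^M\ge\epsilon^{-(1-\gamma)N}$. By (11) and (12), *the network satisfies (H) if the middle part delivers an on signal, and (B) if it delivers an off signal.*

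### 4.2. Two networks with the same iterative equations

**Proof of Theorem 2.** After the regulator, fork the line into two identical branches. The first executes open($X$), read($X$), read($X$), close($X$), and then a gate specified below. The second does the same with a side node $X'$. This is the network $G$. To obtain $G'$, exchange the side nodes attached to the second readers of the two branches.

Just before the closing, Lemma 5 puts the signal of the first branch within $O(\zeta)$ of

$$\kappa^{2\sigma_X-2}\quad\text{in }G,\qquad\qquad \kappa^{\sigma_X+\sigma_{X'}-2}\quad\text{in }G'.$$

The second branch is symmetric. Let $Y$ equal 1 with probability $\omega$, and $1/\kappa$ otherwise. In $G$, the signal after the closing is at least $\langle Y^2\rangle-O(\zeta)$.

In $G'$ we need the joint law on the level $\{X,X'\}$. Each of its queues has birth rate at most $\lambda(1+\zeta)a_i$ and death rate at least $e^{-\xi}b_i$ (Appendix B). Couple the pair with two independent birth–death chains having exactly these rates. When a queue equals its comparison chain, match every birth of the queue with a birth of the chain, and every death of the chain with a death of the queue. Otherwise let them move independently.

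Each queue then stays below its chain. Since $\kappa^{\sigma_X+\sigma_{X'}-2}$ is increasing, the signal after the closing is at most $\langle Y\rangle^2+O(\zeta)$.

The variance of $Y$ is positive. For small $\zeta$ we can therefore choose one gate whose thresholds $u<v$ separate the two bounds. Its output is on in $G$ and off in $G'$, so Section 4.1 gives (H) and (B) respectively. Varying $M$ gives every sufficiently large $N$.

Exchanging the branches is a symmetry of both networks, and the rewiring only replaces a neighbor by its mirror image. By induction on the updates, a local scheme assigns equal values to mirror images, and the same values in $G$ and $G'$. Likewise, the unique solution of (1) on $G$ is symmetric and so solves (1) on $G'$. Hence $p_0$ is the same. ∎

The two networks differ in whether a particle passes the same slow queue twice or two nearly independent ones. A local scheme does not record this distinction.

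### 4.3. Hardness on general networks

**Proof of Theorem 3.** It is PSPACE-complete [18] to decide the truth of a formula

$$Q_1s_1\cdots Q_ds_d\ \Phi(s_1,\dots,s_d),$$

where each $Q_j$ is $\exists$ or $\forall$ and $\Phi$ is a conjunction of clauses with three literals. Say that the signal *represents* a Boolean function $F(\sigma)$ if it is on where $F=1$ and off where $F=0$. We build the middle part in three steps.

*i. Variables.* Open side nodes $X_1,\bar X_1,\dots,X_d,\bar X_d$ in this order, applying $S_0$ after each opening. The signal is on after each of these gates. Each side node is thus fed by a signal in $[1-2\zeta,1+\zeta]$. When it is closed, its indicator will be 1 with probability $\omega+O(\zeta)$, whatever the states of the slower nodes.

*ii. Clauses.* Represent the literal $s_j$ by $\sigma_{X_j}$ and its negation by $\sigma_{\bar X_j}$. For each clause, read its three side nodes. If the signal was on and at least one of the three indicators is 1, it is now at least $v=(1-2\zeta)\kappa^{-2}$. If it was off, or if all three indicators vanish, it is at most $u=(1+\zeta)\kappa^{-3}$.

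For small $\zeta$ we have $u<v$, and we apply $S(u,v)$. After the last clause the signal represents a monotone function $F_d$ of the $2d$ indicators. This function agrees with $\Phi$ whenever each pair of indicators is $(1,0)$ or $(0,1)$.

*iii. Quantifiers.* Suppose that the signal represents a monotone function $F_j$ of the first $j$ pairs. Close $\bar X_j$ and then $X_j$. For fixed values of the earlier pairs, the signal is now within $O(\zeta)$ of the mean of $F_j$ over two independent Bernoulli($\omega$) bits. For a monotone function of two bits, this mean is one of

$$0<\omega^2<\omega<2\omega-\omega^2<1 .$$

It is at least $\omega$ exactly when $F_j(\cdot,1,0)\vee F_j(\cdot,0,1)$ holds. It is at least $2\omega-\omega^2$ exactly when $F_j(\cdot,1,0)\wedge F_j(\cdot,0,1)$ holds.

If $Q_j=\exists$, apply the gate whose thresholds trisect $[\omega^2,\omega]$. If $Q_j=\forall$, apply the gate whose thresholds trisect $[\omega,2\omega-\omega^2]$. For small $\zeta$, the output represents the corresponding disjunction or conjunction. We call it $F_{j-1}$, and it is again monotone.

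Performing step *iii* for $j=d,\dots,1$ leaves a constant $F_0$, which is the truth value of the formula. By Section 4.1, a true formula gives (H) and a false formula gives (B).

All gates have constant size, so $N$ can be taken linear in the length of the formula. Each parameter is built from fixed rationals and a power $\theta^\ell$ with $\ell\le L\le N$. It therefore has $O(N^3)$ bits, and the network is constructed in polynomial time. ∎

## 5. Conclusions

With node-dependent parameters and fixed rational $\bar\eta\in(0,1)$ and $n^*$, the largest gain that rejection can give on $N$ nodes is $(1-\bar\eta)^{-N+o(N)}$. No local scheme can always distinguish a network with nearly this gain from one that is harmed by control. Unless P = PSPACE, no polynomial-time algorithm can do so either. Any guarantee for the single-graph equations of [1], or for an efficient refinement of them, must therefore restrict the class of networks.

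These are worst-case results. They do not conflict with the agreement between theory and simulations that [1] reports for homogeneous parameters. Our networks also depend on $n^*$, so we make no claim about the limit $n^*\to\infty$ on a fixed network.

Some spread of the rates is necessary. If all $\mu_i\ge1/2$, as in our examples, summing (1) gives $p_0\ge\min_ir_i/2$, whereas $p_c\le\sum_ir_i$. An exponential gain then requires exponentially different rates. The complexity of the homogeneous model remains open, as does the best exponent in the lower bound of Theorem 1.

## Appendix A. Validity of the averaging

We prove Proposition 4. The positive constants $c$ and $C$ depend only on $\bar\eta$, $n^*$ and $\Gamma$, and may change from line to line.

### A.1. Relaxation of one level

Let $\bar{\mathcal L}$ and $\mathsf P_t$ be the generator and semigroup of a stable level, with the slower queues frozen. Put $W=\sum_ie^{sn_i}$, summed over the nodes of that level. For a small constant $s>0$, condition (7) gives $\bar{\mathcal L}W\le-cW+C$. From any fixed sublevel set of $W$, the chain is empty at time 1 with probability bounded below, because $\bar U_i\le\Gamma$ and $\bar D_i\ge\epsilon b_i$.

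Harris' theorem [19] states that such a drift condition and minorization imply a unique stationary law $\nu$, with

$$|\mathsf P_th-\nu(h)|\le CWe^{-ct}\qquad\text{for }|h|\le1.\tag{A.1}$$

Its constants depend only on those in the two hypotheses. They are therefore uniform in the level and in the frozen queues.

### A.2. The averaging error

Suppose that levels $1,\dots,\ell$ are stable. Let $\pi$ be any invariant measure under which their queues are almost surely finite. For $j\le\ell$ put

$$e_j=\theta+\sup_{|F|\le1}|\pi(F)-\pi(E_jF)|,$$

so that $e_0=\theta$. We claim that

$$e_\ell\le C\log(1/\theta)\,e_{\ell-1}.\tag{A.2}$$

We first bound the tail of a queue $i$ on level $\ell$. Sum (2) from an index $k\ge n^*$ to infinity and use (6). Replacing $U_i,D_i$ by $\bar U_i,\bar D_i$ costs at most $Ce_{\ell-1}$. By (7),

$$\Gamma^{-1}\pi(n_i>k)\le\Gamma\,\pi(n_i=k)+Ce_{\ell-1}.$$

Equivalently, $\pi(n_i>k)\le\frac{\Gamma^2}{1+\Gamma^2}\,\pi(n_i\ge k)+Ce_{\ell-1}$. Iterating gives

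$$\pi(n_i\ge k)\le Ce^{-ck}+Ce_{\ell-1}.\tag{A.3}$$

Now take $|F|\le1$ and $\tau\ge1$, and set

$$h=E_{\ell-1}F,\qquad f=\int_0^\tau\mathsf P_th\,dt .$$

We put $f=0$ where a queue of level $\ell$ is infinite. The function $f$ depends only on levels $\ell,\dots,L$. It satisfies $|f|\le\tau$, and $\bar{\mathcal L}f=\mathsf P_\tau h-h$ almost surely.

Transitions that change a slower level have total rate at most $C\theta^{\ell+1}$. No transition changes two queues of level $\ell$. Writing $\nabla_i^\pm$ for the increments under $n_i\to n_i\pm1$, we get

$$\theta^{-\ell}\mathcal Lf=\sum_{i\text{ on level }\ell}\left(U_i\nabla_i^+f+D_i\nabla_i^-f\right)+O(\tau\theta).$$

The sum is bounded by $C\tau$, and its image under $E_{\ell-1}$ is $\bar{\mathcal L}f$. Since $\pi(\mathcal Lf)=0$,

$$|\pi(\mathsf P_\tau h)-\pi(h)|\le C\tau e_{\ell-1}.$$

Next apply (A.1) where the queues of level $\ell$ are below a small multiple of $\tau$, and (A.3) elsewhere. This gives

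$$|\pi(\mathsf P_\tau h)-\pi(E_\ell F)|\le Ce^{-c\tau}+Ce_{\ell-1}.$$

Finally, $|\pi(F)-\pi(h)|\le e_{\ell-1}$. Adding the three estimates and taking $\tau=c^{-1}\log(1/\theta)$ proves (A.2).

It follows that $e_\ell\le\theta\,[C\log(1/\theta)]^L$. For $\theta\le2^{-C_1L^2}$ and large $C_1$, this is smaller than any prescribed constant, uniformly in $L$.

### A.3. Finiteness of the queues

Let $\pi$ be a limit state. We show by induction that the queues on stable levels are almost surely finite. Suppose that this holds below a stable level $\ell$, and that $\pi(n_i=\infty)>0$ for a node $i$ on that level.

The conditional measure $\pi'=\pi(\,\cdot\mid n_i=\infty)$ is invariant, and Section A.2 applies to it up to level $\ell-1$. By (6) and (7),

$$\theta^{-\ell}\pi'(\Delta_i)\le\pi'(\bar U_i-\bar D_i)+Ce_{\ell-1}\le-1/\Gamma+Ce_{\ell-1}<0 .$$

This contradicts (3), and the induction is complete.

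In case *i* all queues are finite, so (3) gives $\rho=0$. In case *ii* the same estimate, applied to $\pi$ and the given node, yields $\theta^{-L}\pi(\Delta_i)\ge1-Ce_{L-1}>0$. Hence $\rho>0$. ∎

## Appendix B. Derivation of the signal rules

We prove Lemma 5 by induction along the instructions. Freeze the slower queues and consider a node $i$ on a stable level. Balancing the flux between $n_i=k$ and $n_i=k+1$ shows that its stationary marginal satisfies

$$\mathcal P(k+1)D(k+1)=\mathcal P(k)U(k),\tag{B.1}$$

where $U(k)$ and $D(k)$ are the means of $\bar U_i$ and $\bar D_i$ given $n_i=k$. This also holds when the level has two nodes. A node linked to the sinks has at most three other neighbors, so it has $\bar D_i\ge b_iK/(K+3)$.

### B.1. Lightly loaded nodes

Suppose that $\bar U_i=O(\delta)$ in all configurations. Since $\bar D_i\ge\epsilon b_i$, condition (7) holds for small $\delta$ and large $\Gamma$. Equation (B.1) then gives

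$$E_\ell b_i=(1+O(\delta))\,\frac{U(0)}{D(1)}=O(\delta).\tag{B.2}$$

The source has $\bar U_i=\delta z$, and the first wire of an instruction has $\bar U_i=\delta a_ix\le2\delta$. So (B.2) applies to them, and then in turn to the reader and the second wire of a read. The implied constants depend only on $\epsilon$.

For the source and the wires, $D(1)=1-O(1/K)$. This proves the statements about the source and about open, with relative error $O(\delta+1/K)$. The same estimate holds for the first wire of a read.

The neighbors of a reader are $X$ and its two wires. The first wire is faster than the reader and is nonempty with probability $O(\delta)$. Given that the second wire is empty, the reader therefore has

$$D(1)=\frac{2+a_X}{3}+O(\delta)=\kappa^{-\sigma_X}(1+O(\delta)).$$

This is exactly the conditioning that determines $U(0)$ for the second wire. Applying (B.2) to the reader and then to that wire gives the factor $\kappa^{\sigma_X-1}$, again with relative error $O(\delta+1/K)$.

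### B.2. Limiters and side nodes

All neighbors of a side node are faster than it and satisfy (B.2). Hence a side node has $\bar D_i\ge(1-O(\delta))b_i$. Choose $\delta$ and $1/K$ so small that the errors of Section B.1 lie within a factor $e^{\pm\xi}$, and that limiters and side nodes satisfy

$$e^{-\xi}b_i\le\bar D_i\le b_i .$$

A limiter has $\bar U_i=\lambda a_ix$. For $\xi$ so small that $\epsilon\lambda\bar x<e^{-\xi}$, condition (7) holds with a fixed $\Gamma$. The ratios $U(k)/D(k+1)$ lie between those of the single queue of Section 3.3 at $s=\lambda x^-$ and at $s=e^\xi\lambda x^+$. By (B.1), the marginal lies stochastically between these two stationary laws. This proves the rule for limit.

For a side node $X$, the rate $\bar U_X$ is $\lambda a_X$ times an average of $x_X$ over the intermediate levels. The side nodes that were already open when $X$ was opened are slower than $X$, so their indicators stay fixed in this average. The average therefore lies in $[x_X^-,x_X^+]$. The comparison used for limiters now proves stability and the rule for close. ∎
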